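# Robust Uncertainty Bounds Outside the Gaussian RKHS: Sharp Growth Rates for the Norm Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal error bounds for kernel regression under bounded noise assume that the ground-truth lies in a ball of a reproducing kernel Hilbert space. For the squared-exponential kernel, this excludes constants, linear maps and sinusoids. We ask for which ground-truths the bounds are nevertheless correct, and how fast the radius of the ball must grow with the number $d$ of inputs. A polynomially growing radius is shown to work for all datasets if and only if the ground-truth is an entire function obeying an explicit growth condition. For sums of sinusoids with polynomial coefficients of degree $p$, the smallest such radius is $d^{(p+1)/2-o(1)}$. The exponent is the same in every dimension $n\ge2$ and on every compact domain with interior, however small. Grids require a polynomially smaller radius, so no constant safety factor makes a grid-based norm estimate valid for all datasets of the same size. Closed-form, dimension-free radii are also derived.

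## I. Introduction

We consider the uncertainty envelope of Scharnhorst, Maddalena, Jiang and Jones [1]. Given samples corrupted by bounded noise, it reports the extreme values of all functions that fit the data and whose norm in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ is at most a *budget* $\Gamma$. It contains the ground-truth $f$ whenever $\|f\|_{\mathcal H}\le\Gamma$. The same premise underlies the recent extensions [2], [3].

The main experiment in [1] uses the squared-exponential kernel and the map
$$f(z_1,z_2)=1-0.8z_1^2+z_2+8\sin(0.8z_2).\tag{1}$$
Members of $\mathcal H$ are analytic and vanish at infinity, so (1) agrees with none of them on any open set. The premise therefore fails for every $\Gamma$, and yet the envelopes reported there work well. This raises the question studied here: *for which functions outside the RKHS is the envelope correct, and what budget do they need?* As in [1], the inputs are arbitrary.

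The answer depends on how fast the norm of the kernel interpolant of $f$ can grow. For nonzero polynomials this norm is unbounded, since they do not belong to $\mathcal H$ [4]–[6]. For $x^p$ sampled at equispaced points of an interval, Xu and Stein [7] conjectured an asymptotic formula of order $d^{p+1/2}$ for the squared norm, and proved it for $p=0$ and partly for $p=1$. Vybíral's variant of the Schur product theorem [8] implies that the squared norm is at most $d$ when $f=1$. For Sobolev kernels, estimates outside the RKHS are available in terms of the fill and separation distances of the inputs [9], [10]. Recent studies of the squared-exponential kernel address its very small power function and the estimation of its lengthscale [11], [12]. We are not aware of an earlier characterization of polynomial growth, or of a sharp rate over arbitrary inputs in several variables.

**Contributions:** We characterize the functions for which a polynomial budget suffices (Theorem 1). We then find the exact exponent for maps such as (1) in every dimension $n\ge2$ (Theorem 2). The upper bound combines the rank argument behind [8] with a localization estimate. The lower bound places the inputs on a short arc of an analytic curve whose complex continuation reaches a fractal of dimension almost two. We also give closed-form budgets, show that growing budgets leave the envelope informative, and examine budgets estimated from data.

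**Relevance for automatic control:** Many plant models consist of polynomial and trigonometric terms, and certificates that assume $f\in\mathcal H$ do not apply to them as stated. Our results restore the guarantee by changing a single scalar. They cover inputs generated in closed loop, which may cluster arbitrarily.

**Notation:** For $z,w\in\mathbb C^n$, $z\cdot w=\sum_jz_jw_j$, $|z|$ is the Euclidean norm and $dz$ is Lebesgue measure. For a finite set $X$, $K_{XX}$ is the kernel matrix and $f_X$ the vector of values of $f$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors that do not depend on the dataset or its size.

## II. Preliminary: The kernel and its envelope

Let $\Omega\subset\mathbb R^n$ be compact with nonempty interior. After rescaling and translating, we take $k(x,x')=e^{-|x-x'|^2/2}$ and $0\in\operatorname{int}\Omega$. Let $R=\max_{x\in\Omega}|x|$.

We recall some standard facts [4], [13], allowing complex scalars when convenient. The entire functions $e_\alpha(z)=e^{-z\cdot z/2}z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. With $d\mu=\pi^{-n}e^{-2|\operatorname{Im}z|^2}dz$, every $v\in\mathcal H$ satisfies
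$$\|v\|_{\mathcal H}^2=\int_{\mathbb C^n}|v|^2d\mu,\qquad |v(z)|\le\|v\|_{\mathcal H}\,e^{|\operatorname{Im}z|^2}.\tag{2}$$
For entire $g$ and $t>0$, with a constant depending only on $n$ and $t$,
$$|g(z)|^te^{-t|\operatorname{Im}z|^2}\lesssim\int_{|w-z|<1}|g(w)|^te^{-t|\operatorname{Im}w|^2}dw.\tag{3}$$
This is the sub-mean value inequality, since on the ball $|\operatorname{Im}w|^2$ is within one of the real part of a complex affine function.

A dataset for $f:\Omega\to\mathbb R$ consists of inputs $x_i\in\Omega$ and outputs with $|y_i-f(x_i)|\le\bar\delta$, where $\bar\delta\ge0$ is known. The upper envelope of [1] is
$$\mathrm C(x)=\max\{h(x):\ \|h\|_{\mathcal H}\le\Gamma,\ |h(x_i)-y_i|\le\bar\delta\ \ \forall i\},\tag{4}$$
and $\mathrm B(x)$ is the corresponding minimum. The minimum-norm interpolant $s_X$ of the exact values $f_X$ has norm
$$\hat\Gamma_X(f)=\sqrt{f_X^\top K_{XX}^{-1}f_X}=\max\Big\{\sum_i\nu_if(x_i):\ \nu^\top K_{XX}\nu=1\Big\}.\tag{5}$$
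This is a seminorm in $f$, and it is nondecreasing in $X$.

## III. Valid bounds outside the RKHS

Call $\Gamma$ *$d$-valid* for $f$ if, for every dataset with at most $d$ distinct inputs, (4) is feasible and $\mathrm B\le f\le\mathrm C$ on all of $\Omega$. Define
$$N_d(f)=\sup\{\hat\Gamma_X(f):\ X\subset\Omega,\ |X|\le d\}.$$

**Proposition 1 (The smallest valid budget):** *For any $\bar\delta\ge0$, $\Gamma$ is $d$-valid for $f$ if and only if $\Gamma\ge N_{d+1}(f)$.*

**Proof.** If $\Gamma\ge\hat\Gamma_{X\cup\{x\}}(f)$, then $s_{X\cup\{x\}}$ is feasible in (4) and equals $f(x)$ at $x$. This proves sufficiency.

Conversely, let $Y=\{x_1,\dots,x_d,x\}$ consist of distinct points, put $\nu=K_{YY}^{-1}f_Y$, and take $y_i=f(x_i)+\bar\delta\operatorname{sign}\nu_i$. The feasible set is convex and weakly compact, so validity gives a feasible $h$ with $h(x)=f(x)$. The data constraints force $\nu_i(h(x_i)-f(x_i))\ge0$. Hence
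$$\hat\Gamma_Y^2=\nu^\top f_Y\le\nu^\top h_Y=\langle s_Y,h\rangle_{\mathcal H}\le\hat\Gamma_Y\Gamma.\qquad\square$$

The sequence $N_d(f)$ is bounded exactly when $f$ is the restriction of a member of $\mathcal H$. To describe polynomial growth, let $\mathcal G_p$, $p\ge0$, be the space of entire functions that are real on $\mathbb R^n$ and satisfy
$$\|f\|_{\mathcal G_p}=\sup_{z\in\mathbb C^n}|f(z)|\,(1+|z|)^{-p}e^{-|\operatorname{Im}z|^2}<\infty.$$

**Theorem 1 (Functions with a polynomial budget):** *Let $p\ge0$.*

*(i) If $f\in\mathcal G_p$, then $N_d(f)\le c\,\|f\|_{\mathcal G_p}d^{(p+1)/2}$ for all $d$, where $c$ depends only on $n,p,R$. For $p=0$ one may take $c=2^n$, even if $\Omega$ is replaced by $\mathbb R^n$.*

*(ii) If $f:\Omega\to\mathbb R$ is any function with $N_d(f)\lesssim d^{p/2}$, then $f$ extends to a member of $\mathcal G_p$.*

*In particular, $f$ admits $d$-valid budgets of polynomial growth if and only if it extends to a member of $\bigcup_p\mathcal G_p$.*

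A *quasi-polynomial of degree $p$* is a nonzero real-valued function
$$f(x)=\sum_{\omega\in W}Q_\omega(x)e^{\mathrm i\omega\cdot x},$$
where $W\subset\mathbb R^n$ is finite and the $Q_\omega$ are polynomials of maximal degree $p$. Such functions belong to $\mathcal G_p$. For them, the exponent in (i) is exact.

**Theorem 2 (The sharp exponent):** *Let $n\ge2$ and let $f$ be a quasi-polynomial of degree $p$. For every $\varepsilon>0$,*
$$d^{(p+1)/2-\varepsilon}\lesssim N_d(f)\lesssim d^{(p+1)/2}.$$

Both theorems are proved in Appendix B. To interpret the second, take $f=1$. Interpolating it at $d$ widely separated points costs a norm of about $\sqrt d$, which is the largest possible value [8]. Theorem 2 says that almost the same cost arises from $d$ points in an arbitrarily small planar disc, where all entries of $K_{XX}$ are close to one.

**Remark 1 (On the converse statement):** Part (ii) is also sharp. For $p>0$ and a unit vector $u$, let $f=\sum_{j\ge1}2^{jp}k(2^ju,\cdot)$. Since $f(2^ju)\ge2^{jp}$, this function lies in no $\mathcal G_{p'}$ with $p'<p$. Let $v=\sum_{i\le d}\nu_ik(x_i,\cdot)$ have unit norm, and fix an integer $q>p$. By (3) and Lemma 1 of Appendix A, $|v(2^ju)|\lesssim\min\{1,(2^{-j}\sqrt d)^q\}$. Thus $\sum_i\nu_if(x_i)=\sum_j2^{jp}v(2^ju)\lesssim d^{p/2}$, that is, $N_d(f)\lesssim d^{p/2}$.

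**Remark 2 (On loose noise bounds):** The lower bound concerns exact data, or noise that may reach $\pm\bar\delta$. The familiar alternative is to absorb an approximation error into the noise, in the spirit of [14]. Suppose $f$ is continuous and the noise never exceeds $\bar\delta-2\eta$, with $\eta>0$. By density there are $h_\pm\in\mathcal H$ within $\eta$ of $f\pm\eta$ on $\Omega$. These fit the data and enclose $f$, so a fixed budget depending on $\eta$ suffices. Theorem 1 requires no such margin.

### A. Width under a growing budget

At the inputs, the width of the envelope is at most $2\bar\delta$. A polynomial budget does not prevent this value from being approached everywhere.

**Proposition 2 (Asymptotic width):** *Let $\Omega$ be a box. Consider feasible datasets with $d$ inputs, budgets $\Gamma_d\lesssim d^q$ with $q\ge0$, and fill distances $h_d=\max_{x\in\Omega}\min_i|x-x_i|=o(\log^{-2}d)$. Then $\sup_\Omega(\mathrm C-\mathrm B)\le2\bar\delta+o(1)$.*

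**Proof.** Let $g$ be the difference of two feasible functions. Apply (2) and Cauchy's estimate to $t\mapsto g(tx)$ on $|t|=e$. The Taylor polynomial $Q$ of $g$ of degree $m=\lceil(q+1)\log d\rceil$ is then within $O(1/d)$ of $g$ on $\Omega$. Markov's inequality gives $|\nabla Q|\lesssim m^2\max_\Omega|Q|$ on $\Omega$, so
$$\max_\Omega|Q|\le2\bar\delta+O(1/d)+O(m^2h_d)\max_\Omega|Q|.$$
Since $m^2h_d\to0$, the claim follows. $\square$

### B. A closed-form budget

For affine maps with sinusoidal terms, the constants can be made explicit and independent of $n$. The proof is in Appendix B.

**Proposition 3 (Dimension-free budget):** *If $f(x)=\theta\cdot x+\sum_lA_l\cos(\omega_l\cdot x+\varphi_l)$, with finitely many terms, then*
$$N_d(f)\le|\theta|\sqrt{dR^2+\tfrac12d(d-1)}+\sqrt d\,\sum_l|A_l|e^{|\omega_l|^2/4}.$$

## IV. Estimating the budget from data

In [1, App. A], the budget is obtained by multiplying $\hat\Gamma_X$ by a safety factor, with no guarantee claimed. We examine this rule off-line and on-line.

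### A. Calibration on a grid

**Proposition 4 (Grids need less):** *Let $f$ be a quasi-polynomial of degree $p$, and let $X\subset X_1\times\dots\times X_n$ with $X_l\subset[-R,R]$ and $|X_l|\le m$. Then $\hat\Gamma_X(f)\lesssim m^{p/2+n/4}$.*

The proof is in Appendix B. A query point adds at most one node per axis. For data on a full grid of $d=m^n$ points, a budget of order $d^{p/(2n)+1/4}$ therefore gives a correct envelope on all of $\Omega$. Every subset of the line is a grid, so the condition $n\ge2$ in Theorem 2 is necessary.

For $n\ge2$, Theorem 2 shows that the estimate from such a grid becomes $d$-valid only after multiplication by at least
$$d^{\frac14+\frac p2\left(1-\frac1n\right)-o(1)}.$$
No constant safety factor is enough, even for $f=1$.

### B. Recalibration along a trajectory

**Proposition 5 (Logarithmically many misses):** *Let $f\in\mathcal G_p$ be observed exactly at arbitrary inputs $x_1,x_2,\ldots\in\Omega$, with $f(x_1)\ne0$. After $t$ samples, use $\bar\delta=0$ and $\Gamma=\kappa\hat\Gamma_t$, where $\kappa>1$ and $\hat\Gamma_t=\hat\Gamma_{\{x_1,\dots,x_t\}}(f)$. Then the envelope misses $f(x_{t+1})$ for at most $\frac{p+1}2\log_\kappa d+O(1)$ indices $t<d$.*

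**Proof.** By the first step in the proof of Proposition 1, a miss implies $\hat\Gamma_{t+1}>\kappa\hat\Gamma_t$. The sequence $\hat\Gamma_t$ is nondecreasing and starts at $|f(x_1)|$. There are thus at most $\log_\kappa(N_d(f)/|f(x_1)|)$ misses, and Theorem 1(i) applies. $\square$

## V. On the connections with Gaussian processes

Sample paths of the centered Gaussian process with covariance $k$ almost surely lie outside $\mathcal H$. They are nonetheless covered by the envelope.

**Proposition 6 (Sample paths):** *For almost every path $f$ and every $\varepsilon>0$, $N_d(f)\lesssim d^{1/2+\varepsilon}$, with a path-dependent constant.*

**Proof.** Write $f=\sum_\alpha\xi_\alpha e_\alpha$ with independent standard normal coefficients. This series is almost surely entire, and $\mathbb E|f(z)|^2=e^{2|\operatorname{Im}z|^2}$. By equivalence of Gaussian moments,
$$\int|f(z)|^te^{-t|\operatorname{Im}z|^2}(1+|z|)^{-2n-1}dz$$
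has finite expectation for each integer $t\ge1$. By (3), $f\in\mathcal G_{(2n+1)/t}$ almost surely. Apply Theorem 1(i) with $t$ large. $\square$

For fixed inputs, $\hat\Gamma_X^2$ is chi-squared with $d$ degrees of freedom. An adversary who sees the whole path before choosing the inputs therefore cannot raise the exponent.

The ratio $\hat\Gamma_X^2/d$ is also the maximum likelihood estimate of the signal variance [10]. For a nonzero linear map in dimension $n\ge3$, Proposition 4 shows that this estimate tends to zero on full grids. By Theorem 2, it grows like $d^{1-o(1)}$ on other inputs from the same domain.

## VI. Examples

**Example 1:** After rescaling by the lengthscale, (1) is a quasi-polynomial with $n=p=2$. Its smallest $d$-valid budget is $d^{3/2-o(1)}$, whereas $O(d^{3/4})$ suffices for data on square grids.

**Example 2:** Consider the velocity update $f(z_1,z_2)=z_2-0.5\sin z_1$ of a discretized pendulum on $[-\pi,\pi]^2$, with unit lengthscale. Proposition 3 gives $N_{101}(f)<91$. With $\Gamma=91$, the envelope contains $f$ everywhere, for any 100 inputs and any admissible noise, although $f\notin\mathcal H$.

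## VII. Final remarks and future directions

For the squared-exponential kernel, the envelope of [1] can be made valid with a polynomial budget precisely on $\bigcup_p\mathcal G_p$. For quasi-polynomials, the worst-case exponent is $(p+1)/2$ in every dimension $n\ge2$.

We do not know whether the factor $d^{-\varepsilon}$ in Theorem 2 can be removed. The inputs used in its proof are tightly clustered, and the rate for independent uniform inputs is not determined here.

## Appendix A: Two lemmas on finite kernel expansions

The first lemma confines a $d$-term expansion to a complex ball of radius $O(\sqrt d)$, regardless of how its centers cluster. The idea of controlling high moments of an atomic measure by low ones through Newton interpolation also appears in [15].

**Lemma 1 (Localization):** *Let $q\ge0$ be an integer and $v=\sum_{i=1}^d\nu_ik(x_i,\cdot)$ with $|x_i|\le R$. Then*
$$\int|z|^{2q}|v|^2d\mu\le c(n,q,R)\,d^q\,\|v\|_{\mathcal H}^2.$$

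**Proof.** Put $w_i=\nu_ie^{-|x_i|^2/2}$ and $T_j=\sum_iw_ix_i^{\otimes j}$. The coefficient of $e_\alpha$ in $v$ is $\sum_iw_ix_i^\alpha/\sqrt{\alpha!}$. The component of $v$ with $|\alpha|=j$ thus has norm $a_j=\|T_j\|_F/\sqrt{j!}$. Integration in polar coordinates gives
$$\int|z|^{2q}|v|^2d\mu=\sum_j\frac{(j+n+q-1)!}{(j+n-1)!}\,a_j^2.\tag{6}$$

Let $D_l=\sum_iw_i(x_i-x_1)\otimes\dots\otimes(x_i-x_l)$, and take $j\ge d$. Expand $x^{\otimes j}$ from left to right, splitting each factor as $(x-x_{l+1})+x_{l+1}$, where $l$ counts the differences chosen so far. A branch that reaches $l=d$ vanishes at every $x=x_i$ and is dropped. Each remaining term has $x-x_1,\dots,x-x_l$ in some $l<d$ slots, and fixed vectors of norm at most $R$ in the others. Consequently,
$$\|T_j\|_F\le\sum_{l<d}\binom jlR^{j-l}\|D_l\|_F,\qquad\|D_l\|_F\le\sum_{i\le l}\binom liR^{l-i}\|T_i\|_F,$$
where the second bound follows by multiplying out $D_l$. Now use $\sum_l\binom jl\binom li=2^{j-i}\binom ji$ and $j!/i!\le j^{j-i}$ to obtain
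$$a_j\le\sum_{i<d}\frac{(2R\sqrt j)^{j-i}}{(j-i)!}\,a_i.$$

Let $j\ge j_0=\max\{2d,64e^2R^2\}$. Then $j-i>j/2$, so each fraction is at most $(4eR/\sqrt j)^{j-i}\le2^{-(j-i)}$. Hence $a_j\le2^{1-j/2}\|v\|_{\mathcal H}$. Splitting (6) at $j_0$ proves the claim. $\square$

The second lemma is a form of the rank argument behind [8], [16].

**Lemma 2 (Signed squares):** *Let $\Phi_1,\dots,\Phi_d$ be linearly independent elements of a real Hilbert space, with $\langle\Phi_i,\Phi_j\rangle^2=k(x_i,x_j)$, and let $\nu^\top K_{XX}\nu=1$. Their span has an orthonormal basis $b_1,\dots,b_d$ such that*
$$\sum_i\nu_i\Phi_i\otimes\Phi_i=\sum_j\lambda_jb_j\otimes b_j,\qquad\sum_j\lambda_j^2=1,\qquad\sum_j|\lambda_j|\le\sqrt d.$$
*If the $\Phi_i$ are functions, then $\sum_i\nu_i\Phi_i^2=\sum_j\lambda_jb_j^2$.*

**Proof.** The left-hand side is a symmetric operator on a $d$-dimensional space, with squared Frobenius norm $\nu^\top K_{XX}\nu$. Diagonalize it and apply Cauchy–Schwarz. For the last claim, apply the linear map $g\otimes h\mapsto gh$. $\square$

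## Appendix B: Derivations

### A. Proof of Theorem 1(i)

The argument pairs $f$ with squares of functions, as in the theory of Hankel forms on the Fock space [17].

Let $x$ be real. The mean value property of $w\mapsto f(x+w)e^{w\cdot w/2}$ under the radial density $\pi^{-n}e^{-|w|^2}$ reads $f(x)=\int f(z)\overline{k(x,z)}\,d\mu(z)$. The integral converges absolutely because $f\in\mathcal G_p$. For $v=\sum_{i\le d}\nu_ik(x_i,\cdot)$ of unit norm, we obtain
$$\sum_i\nu_if(x_i)=\int f\,\bar v\,d\mu.\tag{7}$$

Apply Lemma 2 in $\mathcal H$ with $\Phi_i=k(x_i/\sqrt2,\cdot)$. Since $\Phi_i(z/\sqrt2)^2=k(x_i,z)$, we have $v(z)=\sum_j\lambda_jb_j(z/\sqrt2)^2$ on $\mathbb C^n$. Substituting $z=\sqrt2w$ in (7) gives
$$\Big|\sum_i\nu_if(x_i)\Big|\le2^n\|f\|_{\mathcal G_p}\sum_j|\lambda_j|\int(1+\sqrt2|w|)^p|b_j(w)|^2d\mu(w).$$
For $p=0$ each integral equals one. In general, each $b_j$ is a $d$-term expansion of unit norm, so Lemma 1 and Jensen's inequality bound the integral by $c(n,p,R)d^{p/2}$. The claim follows from $\sum_j|\lambda_j|\le\sqrt d$ and (5). $\square$

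### B. Proof of Theorem 1(ii)

Write $N_d=N_d(f)$. Let $\Sigma_d$ be the set of complex combinations of at most $d$ kernels centered in $\Omega$. Define $L(\sum_i\nu_ik(x_i,\cdot))=\sum_i\nu_if(x_i)$. By Cauchy–Schwarz, $|Lv|\le N_d\|v\|_{\mathcal H}$ on $\Sigma_d$. Since $\Sigma_d-\Sigma_{d'}\subset\Sigma_{d+d'}$, the map $L$ extends by limits to a linear functional on the vector space $\bigcup_d\overline{\Sigma_d}$. The same bound holds on each closure $\overline{\Sigma_d}$.

For $z\in\mathbb C^n$, set
$$u_{j,z}(x)=e^{-|x|^2/2}\frac{(z\cdot x)^j}{j!}=\sum_{|\alpha|=j}\frac{z^\alpha}{\sqrt{\alpha!}}\,e_\alpha(x).$$
These functions are orthogonal for different $j$ and have norm $|z|^j/\sqrt{j!}$. For real $z$, their sum is $e^{|z|^2/2}k(z,\cdot)$. We claim that
$$\operatorname{span}\{u_{j,z}:j<m\}\subset\overline{\Sigma_{2m}}.\tag{8}$$

Let $\zeta=e^{\pi\mathrm i/m}$ and $x_l=\eta(\zeta^lz+\zeta^{-l}\bar z)$ for $0\le l<2m$. These points are real, and they lie in $\Omega$ for small $\eta>0$. For each $j<m$,
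$$\frac1{2m}\sum_l\zeta^{-jl}e^{|x_l|^2/2}k(x_l,\cdot)=\eta^ju_{j,z}+O(\eta^{j+1})\quad\text{in }\mathcal H.$$
Indeed, as a function of $l$, the term $u_{i,x_l}$ contains only frequencies in $[-i,i]$. For $i\le j$, such a frequency is congruent to $j$ modulo $2m$ only if it equals $j$ and $i=j$. The same $2m$ points serve all $j<m$. Dividing by $\eta^j$ and letting $\eta\to0$ proves (8).

As $z$ varies, the $u_{j,z}$ span all $e_\alpha$ with $|\alpha|=j$. Hence $F_j(z)=Lu_{j,z}$ is a homogeneous polynomial. By (8), $|F_j(z)|\le N_{2j+2}|z|^j/\sqrt{j!}$, so $F=\sum_jF_j$ is entire.

Take $m=\lceil e^2|z|^2\rceil+1$, and apply (8) to the sum of the first $m$ terms. This gives
$$|F(z)|\le N_{2m}e^{|z|^2/2}+\sum_{j\ge m}N_{2j+2}e^{-j/2}\lesssim(1+|z|)^pe^{|z|^2/2}.$$

For $x\in\Omega$, the function $e^{|x|^2/2}k(x,\cdot)-\sum_{j<m}u_{j,x}$ lies in $\overline{\Sigma_{2m+1}}$, and its norm decays faster than any power of $m$. Applying $L$ and letting $m\to\infty$ gives $F(x)=e^{|x|^2/2}f(x)$.

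Thus $e^{-z\cdot z/2}F(z)$ extends $f$. It is real on $\mathbb R^n$ because it is real on $\operatorname{int}\Omega$. It belongs to $\mathcal G_p$ because $|e^{-z\cdot z/2}|e^{|z|^2/2}=e^{|\operatorname{Im}z|^2}$. $\square$

### C. Proof of Theorem 2

The upper bound is Theorem 1(i). For the lower bound, fix $\sigma\in(1,2)$. We show that $N_d(f)\gtrsim d^{p/2+\sigma/4}$, which suffices since $\sigma$ is arbitrary. As $N_1(f)>0$, we may assume that $d$ is large. We use the following result.

**Dyn'kin's interpolation theorem [18]:** *Let $0<\beta<1$ and let $E$ be a closed subset of the unit circle. Suppose $E$ is porous, meaning that for some $c>0$ every arc $I$ contains a point at distance at least $c|I|$ from $E$. Then every $\beta$-Hölder function on $E$ extends to a function that is holomorphic in the unit disc and $\beta$-Hölder on its closure.*

*Step 1: A region where $f$ is large.* Let $Q^\circ_\omega$ be the homogeneous part of degree $p$ of $Q_\omega$. Choose a closed ball $U\subset\mathbb R^n$ on which $\sum_\omega|Q^\circ_\omega|^2>0$. Choose also a ball $V$ centered at zero with $2V\subset\Omega$. Uniformly in $a\in V$ and $y\in U$,
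$$f(a+ry)=r^p\sum_\omega Q_\omega^\circ(y)e^{\mathrm ir\omega\cdot y}e^{\mathrm i\omega\cdot a}+O(r^{p-1})\qquad(r\to\infty).$$
The functions $a\mapsto e^{\mathrm i\omega\cdot a}$ are linearly independent in $L^2(V)$. Hence, for large $r$ and all $y\in U$,
$$\int_V|f(a+ry)|^2da\gtrsim r^{2p}.\tag{9}$$

*Step 2: The curve.* Let $\lambda=4^{-1/\sigma}\in(\frac14,\frac12)$ and choose $\tau\in(\lambda^2,\frac14)$. Since $n\ge2$, the ball $U$ contains a planar square. Repeatedly replace each square by its four corner squares of relative side $\lambda$. This defines a Cantor set $Z\subset U$.

Similarly, start from the arc $\{e^{\mathrm i\varphi}:\pi/4\le\varphi\le3\pi/4\}$. Repeatedly replace each arc by four equally spaced subarcs of relative length $\tau$, two of them at its ends. This defines a Cantor set $E_+$. Since $4\tau<1$, the set $E=E_+\cup\{\bar\zeta:\zeta\in E_+\}$ is porous.

Both $E_+$ and $Z$ are coded by $\{1,2,3,4\}^{\mathbb N}$. If two codes first differ at position $j$, their points are $\gtrsim\tau^j$ apart in $E_+$ and $\lesssim\lambda^j$ apart in $Z$. The coding bijection $\psi:E_+\to Z$ is therefore Hölder with exponent
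$$\beta=\log\lambda/\log\tau\in(\tfrac12,1).$$
Extend it to $E$ by $\psi(\bar\zeta)=\psi(\zeta)$. Dyn'kin's theorem, applied to each coordinate, gives a holomorphic extension $g$ of $\psi(\zeta)/\zeta$. Set
$$\gamma(t)=\tfrac t2\big(g(t)+\overline{g(\bar t)}\big).$$
Then $\gamma$ is holomorphic in the disc, $\beta$-Hölder on its closure, and real on $(-1,1)$. Moreover, $\gamma(0)=0$ and $\gamma=\psi$ on $E$.

Let $\zeta\in E$, $0<\eta<\frac12$ and $t=(1-\eta)\zeta$. For $|\xi|=1$ we have $|\xi-t|^2=\eta^2+(1-\eta)|\xi-\zeta|^2$. The Poisson kernel thus satisfies
$$\mathcal P(t,\xi)=\frac{1-|t|^2}{|\xi-t|^2}\le\frac{4\eta}{|\xi-\zeta|^2}.$$
Since $\gamma(\zeta)$ is real, $|\operatorname{Im}\gamma(\xi)|\lesssim|\xi-\zeta|^\beta$. As $2\beta-2>-1$, there is a constant $c_0$, independent of $\zeta$ and $\eta$, such that
$$\int_{|\xi|=1}\mathcal P(t,\xi)\,|\operatorname{Im}\gamma(\xi)|^2\frac{|d\xi|}{2\pi}\le c_0\eta.\tag{10}$$

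*Step 3: The inputs.* Define $r$ by $d=6(c_0+1)r^2$. The $4^j$ squares of generation $j$ of $Z$ are $\gtrsim\lambda^j$ apart. We can therefore pick $J\asymp r^\sigma$ points $\zeta_1,\dots,\zeta_J\in E$ whose images under $\psi$ are at least $3/r$ apart. Summing (9) over these images shows that some $a\in V$ satisfies
$$\sum_{j=1}^J|f(a+r\psi(\zeta_j))|^2\gtrsim Jr^{2p}.\tag{11}$$
Choose distinct $t_1,\dots,t_d\in[-\frac12,\frac12]$ so close to zero that $r\gamma(t_i)\in V$. The set $X=\{a+r\gamma(t_i)\}_{i=1}^d$ lies in $\Omega$ and has at most $d$ points. Write $\hat\Gamma=\hat\Gamma_X(f)$.

*Step 4: The interpolant matches $f$ far from the inputs.* The function
$$u(t)=(f-s_X)(a+r\gamma(t))$$
is holomorphic in the disc, continuous on its closure, and zero at every $t_i$. By (2) and $f\in\mathcal G_p$, on the unit circle
$$|u(\xi)|\lesssim(r^p+\hat\Gamma)\,e^{r^2|\operatorname{Im}\gamma(\xi)|^2}.$$
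The Blaschke factors $b_i(t)=(t-t_i)/(1-t_it)$ have modulus one on the circle. For $|t|=1-\eta$,
$$1-|b_i(t)|^2=\frac{(1-t_i^2)(1-|t|^2)}{|1-t_it|^2}\ge\frac\eta3,$$
so $|b_i(t)|\le e^{-\eta/6}$. Bound the subharmonic function $\log|u/\prod_ib_i|$ by its Poisson integral and use (10). For every $\zeta\in E$, this yields
$$|u((1-\eta)\zeta)|\lesssim(r^p+\hat\Gamma)\,e^{c_0r^2\eta-d\eta/6}=(r^p+\hat\Gamma)\,e^{-r^2\eta}.\tag{12}$$

*Step 5: Summing over the fractal.* Since $\beta>\frac12$, we can fix $\rho\in(1/\beta,2)$. Take $\eta=r^{-\rho}$ and $z_j=a+r\gamma((1-\eta)\zeta_j)$. Then
$$|z_j-a-r\psi(\zeta_j)|\lesssim r^{1-\rho\beta}\to0.$$
For large $r$, the $z_j$ are thus more than two apart and satisfy $|\operatorname{Im}z_j|\le1$. Summing (3) over the disjoint unit balls around them and using (2) gives
$$\sum_j|s_X(z_j)|^2\lesssim\hat\Gamma^2.$$

On the complex unit neighborhood of $a+rU$ we have $|\nabla f|\lesssim r^p$. Hence $f(z_j)=f(a+r\psi(\zeta_j))+o(r^p)$, uniformly in $j$. Combining this with (11) and (12),
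$$\sqrt J\,r^p\lesssim\Big(\sum_j|f(z_j)|^2\Big)^{1/2}\lesssim\hat\Gamma+\sqrt J\,(r^p+\hat\Gamma)\,e^{-r^{2-\rho}}.$$
The exponential decays faster than any power of $r$, so the last term can be absorbed. We conclude that $\hat\Gamma\gtrsim r^{p+\sigma/2}\asymp d^{p/2+\sigma/4}$. $\square$

### D. Proof of Proposition 3

Apply Lemma 2 in $L^2(\mathbb R^n)$ with $\Phi_i(u)=\pi^{-n/4}e^{-|u-x_i|^2/2}$. We bound the two parts of $f$ separately in (5).

The function $\Phi_i^2$ is the normal density with mean $x_i$ and covariance $I/2$. The trigonometric part of $f$ therefore takes the value $\int g\,\Phi_i^2$ at $x_i$, where
$$g(u)=\sum_lA_le^{|\omega_l|^2/4}\cos(\omega_l\cdot u+\varphi_l).$$
Its contribution is $\sum_j\lambda_j\int g\,b_j^2\le\sqrt d\,\|g\|_\infty$.

For the linear part, assume $|\theta|=1$ and let $\mathcal A=\theta\cdot(u+\nabla)$. Then $\mathcal A\Phi_i=(\theta\cdot x_i)\Phi_i$, and $\mathcal A\mathcal A^*-\mathcal A^*\mathcal A=2$ on Schwartz functions. Let $g_1,\dots,g_d$ be the Gram–Schmidt basis of $\Phi_1,\dots,\Phi_d$. The matrix $T_{il}=\langle\mathcal Ag_l,g_i\rangle$ is upper triangular, with diagonal entries $\theta\cdot x_i$. By Bessel's inequality, for $j<d$,
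$$\sum_{i\le j}\sum_{l\le d}T_{il}^2\le\sum_{i\le j}\|\mathcal A^*g_i\|^2=\sum_{i,l\le j}T_{il}^2+2j.$$
Hence $\sum_{i\le j<l}T_{il}^2\le2j$. Summing over $j$ gives $\sum_{i<l}T_{il}^2\le d(d-1)$. Finally,
$$\sum_i\nu_i\,\theta\cdot x_i=\sum_j\lambda_j\langle\mathcal Ab_j,b_j\rangle\le\big\|\tfrac12(T+T^\top)\big\|_F\le\sqrt{dR^2+\tfrac12d(d-1)}.\qquad\square$$

### E. Proof of Proposition 4

Let $v=\sum_i\nu_ik(x_i,\cdot)$ have unit norm, and fix an integer $q>p+n/2$. Expand $v$ in the orthonormal basis of all variables except $z_l$. Each coefficient is a univariate kernel expansion with centers in $X_l$. Applying Lemma 1 to each coefficient and summing gives $\int|z_l|^{2q}|v|^2d\mu\lesssim m^q$. Therefore
$$\int(1+|z|^2/m)^q|v|^2d\mu\lesssim1.$$
A quasi-polynomial of degree $p$ satisfies $|f(x+\mathrm iy)|^2\lesssim(1+|x|)^{2p}e^{|y|^2}$, so
$$\int(1+|z|^2/m)^{-q}|f|^2d\mu\lesssim\int_{\mathbb R^n}\frac{(1+|x|)^{2p}}{(1+|x|^2/m)^q}\,dx\lesssim m^{p+n/2}.$$
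Cauchy–Schwarz in (7), together with (5), completes the proof. $\square$
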